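# How Much Memory Does It Take to Beat MaxEnt RL?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that retries a task until it produces a hidden target trajectory faces what Eysenbach and Levine call a meta-POMDP. Among agents without memory, maximum entropy reinforcement learning (MaxEnt RL) minimizes the expected number of tries. We determine how far memory can improve on this, for Markovian beliefs and episodes of length $T$. We show (1) that a recurrent meta-learner with $o(\sqrt T)$ states can reduce regret by a factor of at most $\sqrt2+o(1)$, and (2) that $N$ states can reduce it by a factor of at most $O(1+N/\sqrt T)$. Under deterministic dynamics, the threshold $\sqrt T$ is always sharp, and MaxEnt RL with a slowly rising temperature attains the constant $\sqrt2$. A two-action example matches the second bound for all $N\le T$.

## 1 Introduction

MaxEnt RL prefers stochastic policies, although standard RL problems always have deterministic solutions. Eysenbach and Levine [1] explain this preference with a search problem. A target trajectory is drawn from a belief $p$, and the agent pays for each episode until it reproduces the target. The best fixed policy samples trajectories in proportion to $\sqrt p$, and MaxEnt RL finds that policy when it is realizable.

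This explanation assumes that the agent remembers nothing between episodes, an assumption that [1, Appendix A.2] acknowledges is strong. An agent with unlimited memory could avoid repeating its failures. However, there are exponentially many trajectories, so the natural competitor is a recurrent agent with a small hidden state. This paper asks: *how large must that state be before it beats MaxEnt RL, and by how much?*

We find that the answer has a long plateau. Under deterministic dynamics, the best factor by which $N$ states can reduce the regret of MaxEnt RL is as follows.

| Number of states | Best improvement |
|---|---|
| $N=1$ | $1$, by [1] |
| $N\to\infty$ and $N=o(\sqrt T)$ | $\sqrt2+o(1)$ |
| $N/\sqrt T\to\infty$ | tends to infinity, and is $O(\min\{N/\sqrt T,\sqrt T\})$ |

The upper limits also hold under stochastic dynamics, and an example attains the last one. The constant $\sqrt2$ depends on neither the MDP nor the belief. Throughout the plateau, an asymptotically optimal use of memory is to store a temperature.

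## 2 Preliminaries

Fix a finite MDP with states $\mathcal S$, dynamics $P$ and initial state $s_1$. Trajectories $\tau=(s_1,a_1,\dots,a_T,s_{T+1})$ are always taken to be feasible. Let $\pi^*(a\mid s)>0$ be a stationary policy whose state chain is irreducible, and let $q$ be its trajectory distribution. The belief over targets is
$$p(\tau)\propto q(\tau)^2 .$$
This is the realizability assumption of [1, Lemma 4.1]. The policy $\pi^*$ solves MaxEnt RL for the reward $\log\pi^*$, and its regret is $\sum p/q=1/\sum q^2$.

If an agent needs $H(\tau)$ episodes in expectation to produce $\tau$, its regret divided by that of MaxEnt RL is
$$\mathcal R=\sum_\tau q(\tau)^2H(\tau).$$
We call $1/\mathcal R$ its **gain**.

The *surprisal* of a trajectory is $L(\tau)=-\log q(\tau)$. Solving the Poisson equation of the state chain gives
$$-\log\big(\pi^*(a\mid s)P(s'\mid s,a)\big)=h+\xi(s,a,s')+\chi(s)-\chi(s'),\tag{1}$$
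where $\xi$ has mean zero given $s$ under $\pi^*$. Let $\sigma^2$ be the stationary mean of $\xi^2$. We assume $\sigma>0$, which implies $h>0$. Under $q$,
$$z=\frac{L-hT}{\sigma\sqrt T}$$
converges to a standard normal by the martingale central limit theorem. It is uniformly sub-Gaussian by Azuma's inequality.

We write $\varphi$ for the standard normal density, $D_n=\varphi(0)/(\sigma\sqrt n)$, and $\boldsymbol\pi=3.14\ldots$ Constants $c,C$ may change from line to line. They depend only on the MDP, on $\pi^*$, and on parameters declared fixed. Theorems are stated for sufficiently large $T$.

Three lines of prior work bear on our question.

**Guessing:** The square-root rule is also known in randomized guessing [2, 3]. Arikan's inequality [4] implies that no agent has gain above $O(T)$. That bound does not depend on the agent's memory.

**Finite-state guessers:** Merhav [5] studies guesses generated by a finite-state machine that restarts for every guess, and identifies the exponential growth rate of their number. MaxEnt RL already has the optimal exponent, so exponents cannot distinguish the agents considered here.

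**Counting with few states:** Lower bounds for the coin problem [6, 7] show that small automata cannot track a long random sum. We use a statement of this kind, Lemma A.1, whose proof is the mass-moving argument of Paterson, Peres, Thorup, Winkler and Zwick [8]. We claim no novelty for that lemma. It concerns passive observers, whereas our agents choose the sequence they observe and retain memory over exponentially many episodes.

## 3 What Can Memory Buy?

As in [1, Appendix A.2], a meta-learner chooses the policy for each episode. We give memory to both.

**Definition 3.1.** A *recurrent policy* has hidden states $u_t\in U_t$, with $u_1$ fixed. It samples $a_t\sim\pi_t(\cdot\mid u_t,s_t)$ and updates $u_{t+1}=F_t(u_t,s_t,a_t,s_{t+1})$. Its *width* is the average of $|U_1|,\dots,|U_T|$.

An *$(M,W)$-agent* has $M$ meta-states. In meta-state $m$ it runs a recurrent policy $\pi_m$ of width at most $W$. After a failure, it draws its next meta-state from a distribution that may depend on $m$ and on the entire trajectory. Its *size* is $N=MW$, and $G_T(M,W)$ is the supremum of the gains of such agents.

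As in a recurrent network, updates within an episode are deterministic functions of the random actions and observations. The step index $t$ is free, and all rules may be tailored to $p$ and $T$. Section 4.4 treats agents that use one memory for both purposes.

The following informal picture explains the results. MaxEnt RL finds $\tau$ after about $e^{L(\tau)}$ episodes. Around episode $e^x$, the useful guesses are therefore those with surprisal near $x$. The density of surprisal there is proportional to $\varphi(z)$. Changing the temperature recenters this bell curve and raises the density to $\varphi(0)$. The search time is multiplied by $e^{-z^2/2}$, whose Gaussian mean is $1/\sqrt2$.

To do better, an agent must change the shape of the bell curve, which requires counting within the episode. A counter with $W$ states helps over a range of about $W$ surprisal values. The relevant range has length about $\sqrt T$, so the agent needs $MW\gtrsim\sqrt T$.

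## 4 Maximum Entropy RL and Agents with Small Memory

**Theorem 4.1.** *For arbitrary dynamics and all $M,W\ge1$,*
$$G_T(M,W)\le C\min\Big\{1+\frac{MW}{\sqrt T},\ \sqrt T\Big\}.$$
*If $MW=o(\sqrt T)$, then $G_T(M,W)\le\sqrt2+o(1)$.*

We first bound what one policy can do, and then account for switching between policies.

### 4.1 Narrow Policies Cannot Aim

A policy can concentrate its surprisal by repeating a few trajectories, but it then neglects most targets. Once such oversampled trajectories are excluded, no long interval of surprisal receives much more than the peak Gaussian density.

**Lemma 4.2.** *Fix $\varepsilon\in(0,1)$. Run a recurrent policy $\pi$ of width $W$ for $T$ steps from any state. For an integer $n\in[T/2,T]$, let $f$ be the likelihood ratio of $\pi$ to $q$ on the first $n$ steps. For every $K\ge e$ and every bounded interval $J$,*
$$\pi(L\in J,\ f\le K)\le(1+\varepsilon)D_n\big(|J|+CW\sqrt{\log K}\big).$$

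The proof is in Appendix A.2.

### 4.2 Regret of a Meta-Learner

Run the agent forever, reporting failure every time. Its meta-states $m_1,m_2,\dots$ form a Markov chain, and $H(\tau)$ is the expected index of the first episode that produces $\tau$. For $\lambda\in(0,1)$, define the discounted occupancy
$$\nu_\lambda(m)=\lambda\sum_{n\ge1}(1-\lambda)^{n-1}\Pr(m_n=m).$$

**Lemma 4.3.** *Let $\delta\in(0,1)$. All but at most $2M^2/\delta$ trajectories satisfy, for every $\lambda\in(0,1)$,*
$$H(\tau)\ge\frac2\lambda-1-\frac{1+\delta}{\lambda^2}\sum_m\nu_\lambda(m)\pi_m(\tau).$$

*Proof.* Given the sequence of meta-states, the episodes are independent, and the law of episode $n$ depends only on $(m_n,m_{n+1})$. Exclude the trajectories that have probability above $\delta/2$ under one of these at most $M^2$ laws.

For any other $\tau$, let $\Lambda_n$ be its expected number of appearances in the first $n$ episodes. Since $1-x\ge e^{-(1+\delta)x}$ on $[0,\delta/2]$, Jensen's inequality shows that $\tau$ is absent from those episodes with probability at least $e^{-(1+\delta)\Lambda_n}$.

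Put $\gamma=1-\lambda$. The tangent to $e^{-x}$ at $x=n\log(1/\gamma)\ge n\lambda$ gives
$$H(\tau)\ge\sum_{n\ge0}\gamma^n\big(1+n\lambda-(1+\delta)\Lambda_n\big)=\frac{1+\gamma}{\lambda}-\frac{(1+\delta)\gamma}{\lambda^2}\sum_m\nu_\lambda(m)\pi_m(\tau).$$
This implies the claim. ∎

The next lemma uses a refined measure of size, which we need again in Section 4.4. Let $W_m$ be the least width of a policy whose action distributions agree with those of $\pi_m$ along a set of trajectories of $\pi_m$-probability at least $1-T^{-2}$. Define
$$\nu_m^*=\sup_{0<\lambda\le e^{-hT/2}}\nu_\lambda(m),\qquad \psi(x)=x\Big(1+\log\frac1x\Big)^{3/2},\qquad N_{\rm eff}=\sum_mW_m\psi(\nu^*_m),$$
with $\psi(0)=0$. Since $\psi\le2$ on $[0,1]$, we have $N_{\rm eff}\le2MW$.

**Lemma 4.4.** *Fix $\varepsilon\in(0,1)$ and $Z>0$. For all large $T$, every agent with $M\le T$, every interval $I\subseteq[hT-Z\sqrt T,hT+Z\sqrt T]$ and every $y\in[1/T,1]$,*
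$$\sum_{L(\tau)\in I}q(\tau)^2H(\tau)\ \ge\ 2y\big(q(L\in I)-\varepsilon\big)-(1+\varepsilon)y^2D_T\big(|I|+CN_{\rm eff}\big).$$

*Proof.* Fix a small $\delta>0$. Set $\lambda(x)=e^{-x}/y$, which is at most $e^{-hT/2}$ on $I$, and let $w_m(x)=\nu_{\lambda(x)}(m)$. Note that $\sum_mw_m(x)=1$. Let $f_m$ be the likelihood ratio of $\pi_m$ to $q$ on the first $n=\lceil(1-\delta)T\rceil$ steps.

Call $\tau$ *regular* if $L(\tau)\in I$, it is not excluded by Lemma 4.3, and $w_m(L(\tau))f_m(\tau)\le K$ for every $m$. We choose the constant $K\ge e$ next.

*Step 1: most trajectories with $L\in I$ are regular.* The ratio $\nu_\lambda(m)/\lambda$ is nonincreasing in $\lambda$, so $w_m(x)\le e\,w_m(\lceil x\rceil)$.

The probability measure $f_mq$ follows $\pi^*$ during the last $T-n$ steps. Lemma 4.2, applied to $\pi^*$ on those steps, shows that this measure gives every unit interval of surprisal mass at most $C/\sqrt T$. Hence
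$$\mathbb E_q\Big[\mathbf 1\{L\in I\}\sum_mw_m(L)f_m\Big]\le e(|I|+2)\frac{C}{\sqrt T}\le C'.$$
Take $K\ge C'/\delta$. By Markov's inequality, the last condition of regularity removes $q$-mass at most $\delta$. The excluded trajectories with $L\in I$ have mass at most $(2T^2/\delta)e^{-hT+Z\sqrt T}\le\delta$. Thus regular trajectories have mass at least $q(L\in I)-2\delta$.

*Step 2: regular trajectories receive limited effort.* Let $t_m$ be the first episode in meta-state $m$, and let $r_m$ be the return time from $m$ to itself. Either may be infinite. With $\gamma=1-\lambda(x)$, the renewal identity reads
$$w_m(x)=\mathbb E\big[\gamma^{t_m-1}\big]\cdot\Big(\mathbb E\sum_{0\le i<r_m}\gamma^i\Big)^{-1}.$$
Both factors lie in $[0,1]$ and are monotone in $x$.

For $i,j\ge0$, let $I_{mij}$ be the part of $I$ where the first factor lies in $(e^{-\delta(i+1)},e^{-\delta i}]$ and the second lies in $(e^{-\delta(j+1)},e^{-\delta j}]$. By monotonicity it is an interval. On it,
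$$e^{-2\delta}c_{ij}<w_m\le c_{ij},\qquad c_{ij}=e^{-\delta(i+j)}.$$
A regular trajectory with $L\in I_{mij}$ therefore has $f_m\le Ke^{2\delta}/c_{ij}$. Applying Lemma 4.2 to the policy that defines $W_m$ gives
$$\sum_{\tau\text{ regular}}w_m(L)\pi_m(\tau)\le T^{-2}+(1+\delta)D_n\sum_{i,j:\,I_{mij}\neq\emptyset}c_{ij}\Big(|I_{mij}|+CW_m\sqrt{\log(Ke^{2\delta}/c_{ij})}\Big).$$

Summed over $m,i,j$, the terms $c_{ij}|I_{mij}|$ total at most $e^{2\delta}\int_I\sum_mw_m=e^{2\delta}|I|$.

For the other terms, we may assume $\nu_m^*>0$. Let $l_0$ be the least integer $l\ge0$ with $e^{-\delta l}\le e^{2\delta}\nu_m^*$. Nonempty intervals have $i+j\ge l_0$, and
$$\sum_{l\ge l_0}(l+1)e^{-\delta l}\sqrt{\log K+\delta(l+2)}\le Ce^{-\delta l_0}(1+l_0)^{3/2}\le C\psi(\nu_m^*).$$
Therefore
$$\sum_{\tau\text{ regular}}\sum_mw_m(L)\pi_m(\tau)\le\frac1T+(1+\delta)D_n\big(e^{2\delta}|I|+CN_{\rm eff}\big).\tag2$$

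*Step 3: combine the bounds.* For regular $\tau$, Lemma 4.3 with $\lambda=q(\tau)/y$ gives
$$q(\tau)^2H(\tau)\ge2yq(\tau)-q(\tau)^2-(1+\delta)y^2\sum_mw_m(L)\pi_m(\tau).$$
Sum over regular $\tau$ and use Step 1 and (2). The terms $\sum q(\tau)^2$ and $(1+\delta)y^2/T$ are each at most $\delta y$ for large $T$. Since $D_n\le D_T/\sqrt{1-\delta}$, a small enough $\delta$ proves the lemma. ∎

### 4.3 Proof of Theorem 4.1

The ceiling $C\sqrt T$ is elementary and holds for any amount of memory. Suppose that $n_k$ trajectories have $L\in[k,k+1)$. They first appear in distinct episodes, so their values of $H$ sum to at least $n_k^2/2$. Thus
$$\mathcal R\ge\frac1{2e^2}\sum_kq\big(L\in[k,k+1)\big)^2\ge\frac c{\sqrt T}.\tag3$$
The last step is Cauchy–Schwarz, since $O(\sqrt T)$ of these intervals carry half the mass. This settles the case $M>T$, so assume $M\le T$.

Apply Lemma 4.4 with $I=hT+\sigma\sqrt T[-1,1]$ and $\varepsilon=0.1$. It gives $\mathcal R\ge y-Cy^2(1+N_{\rm eff}/\sqrt T)$, where we may take $C\ge1$. If $N_{\rm eff}\le T$, the maximizing $y$ lies in $[1/T,1]$. Using (3) otherwise, we obtain
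$$1/\mathcal R\le C\big(1+N_{\rm eff}/\sqrt T\big).\tag4$$

Now suppose $N_{\rm eff}=o(\sqrt T)$. Let $y(z)$ be a compactly supported step function with values in $[0,1]$. Apply Lemma 4.4 to each of its nonzero steps and add the results. Letting $T\to\infty$ and then $\varepsilon\to0$ yields
$$\liminf\mathcal R\ge\int\big(2y(z)\varphi(z)-\varphi(0)y(z)^2\big)\,dz.$$
Letting $y(z)$ approach $e^{-z^2/2}$, we conclude that
$$\liminf\mathcal R\ge\varphi(0)\int e^{-z^2}dz=\frac1{\sqrt2}.\tag5$$
The theorem follows from (3)–(5) and $N_{\rm eff}\le2MW$. ∎

### 4.4 One Memory for Both Purposes

A *shared-memory agent* has a single time-dependent action rule and update rule on $N$ hidden states. Its meta-state is its initial hidden state. The next meta-state is drawn from a distribution that depends only on $(u_{T+1},s_{T+1})$.

Viewing this as an $(N,N)$-agent would charge it for $N^2$ states. In fact, the threshold remains $\frac12\log_2T$ bits, up to $O(\log\log T)$.

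**Corollary 4.5.** *A shared-memory agent with $N$ states has gain at most $C\big(1+N(\log T)^{3/2}/\sqrt T\big)$. If $N=o\big(\sqrt T/(\log T)^{3/2}\big)$, its gain is at most $\sqrt2+o(1)$.*

The proof is in Appendix A.3.

## 5 Maximum Entropy RL and Annealing

We now assume deterministic dynamics and show that the bounds are attained. In this setting, any distribution proportional to $q(\tau)^\beta$ times a positive function of the final hidden state is generated by a recurrent policy with the same hidden states. Indeed, the total weight of the continuations of a history depends only on $(t,u_t,s_t)$, and hence so do the conditional action probabilities.

Our agents are *ladders*, which use rare transitions as a timer, in the spirit of approximate counting [9]. A ladder starts in meta-state $1$. After each failure in a nonfinal meta-state $i$, it moves to $i+1$ with probability $\lambda_i$. Each ladder below is also a shared-memory agent with $MW$ states.

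The search for $\tau$ spends at most $\min\{1/\lambda_i,1/\pi_i(\tau)\}$ expected episodes in meta-state $i$, given that it gets there. It leaves without success with probability at most $\lambda_i/\pi_i(\tau)$. So $H(\tau)\le\sum_i1/\pi_i(\tau)$, and for every $j$,
$$H(\tau)\le\sum_{i<j}\frac1{\lambda_i}+\frac1{\pi_j(\tau)}+\sum_{i>j}\frac{\lambda_{i-1}}{\pi_{i-1}(\tau)\pi_i(\tau)}.\tag6$$

### 5.1 The Constant and the Threshold Are Sharp

**Lemma 5.1.** *Fix cut points $b_1<\dots<b_{M-1}$, and let $j(z)$ index the cell containing $z$. Suppose $q/\pi_i\le Ce^{C|z|}$ for all $i$. Then the ladder with $\lambda_i=e^{-hT-b_i\sigma\sqrt T}$ has*
$$\mathcal R\le\mathbb E_q\big[q(\tau)/\pi_{j(z)}(\tau)\big]+o(1).$$

*Proof.* Suppose $|z|\le Z$ and $z$ is at least $\delta$ from every cut point. Then the two sums in (6), with $j=j(z)$, are $O(e^{-\delta\sigma\sqrt T})/q(\tau)$. On all other trajectories, use $qH\le MCe^{C|z|}$. By the normal limit and the sub-Gaussian tails, their limiting contribution vanishes as $\delta\to0$ and $Z\to\infty$. ∎

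**Theorem 5.2.** *Assume deterministic dynamics.*

*(a) If $M\to\infty$ and $MW=o(\sqrt T)$, then $G_T(M,W)\to\sqrt2$. The limit is attained by MaxEnt RL policies for the reward $\log\pi^*$ at increasing temperatures.*

*(b) For every $g$, there are constants $M$ and $C_g$ such that $G_T(M,C_g\sqrt T)\ge g$ for all large $T$.*

*Proof.* (a) Fix cut points, and let $z_j$ be the point nearest $0$ in the closure of cell $j$. Set $\beta_j=1-z_j/(\sigma\sqrt T)$. MaxEnt RL at temperature $1/\beta_j$ gives $\pi_j\propto q^{\beta_j}$, which has width $1$. Moreover,
$$q/\pi_j=e^{-z_jz}\,\mathbb E_q[e^{z_jz}]=(1+o(1))\,e^{-z_jz+z_j^2/2}.$$
By Lemma 5.1,
$$\limsup\mathcal R\le\int e^{-z_{j(z)}z+z_{j(z)}^2/2}\varphi(z)\,dz.$$
The exponential factor is at most $1$, and it tends to $e^{-z^2/2}$ as the grid becomes finer and wider. So the integral tends to $1/\sqrt2$. Unused meta-states cost nothing, and Theorem 4.1 supplies the converse.

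(b) Cut the line into $M$ cells of equal Gaussian probability. Round each value of $\xi$ to a multiple of $\delta$. Let the hidden state store the running sum of rounded values while that sum stays within $R\sqrt T$ of its mean under $q$. Otherwise it enters an absorbing overflow state. The width is at most $2R\sqrt T/\delta+2$.

The decomposition (1) applies to every function of a transition, with $\xi$ and $\chi$ bounded by a constant times its maximum absolute value. Hence overflow has probability at most $C/R^2+o(1)$, by Kolmogorov's inequality, and the total rounding error has variance at most $C\delta^2T$.

For small $\delta$ and large $R$, the final hidden state therefore determines an estimate $\hat\jmath$ with $q(\hat\jmath\ne j(z))\le1/M$ for large $T$. Take $\pi_j\propto q\cdot(1+M\mathbf 1\{\hat\jmath=j\})$. Its normalizer is at most $4$. Thus $q/\pi_j\le4$ everywhere, and $q/\pi_j\le4/M$ when $\hat\jmath=j$. Lemma 5.1 gives $\mathcal R\le8/M+o(1)$. ∎

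### 5.2 A Simple Example

Take one state and two actions, with $\pi^*(1)=\alpha\in(0,1/2)$. The target is then a string of independent biased bits. This instance attains the whole trade-off.

**Theorem 5.3.** *In this example, for all integers $1\le M,W\le\sqrt T$,*
$$G_T(M,W)=\Theta\Big(1+\frac{MW}{\sqrt T}\Big).$$

The construction, in Appendix B, counts the uses of action $1$ modulo $W$. In this range the two kinds of memory are interchangeable, since only their product matters. With $M=W=\lfloor\sqrt T\rfloor$, the agent comes within a constant factor of unlimited memory, by (3).

## 6 Discussion

The optimality of MaxEnt RL in the meta-POMDP largely survives the addition of memory. For agents of size $o(\sqrt T)$, the best improvement under deterministic dynamics is exactly $\sqrt2$, and changing the temperature suffices to obtain it. Any fixed larger improvement requires $\Omega(\sqrt T)$ states.

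Three questions remain open here:

- Under stochastic dynamics, we prove that $\sqrt2$ is an upper bound but do not show that it is attained.
- The shared-memory bound loses a factor of $(\log T)^{3/2}$.
- Lemma 4.2 needs the hidden state to be a function of the episode's history. It does not cover machines that randomize their hidden updates within an episode, as those in [5] may.

## References

[1] B. Eysenbach and S. Levine. If MaxEnt RL is the answer, what is the question? arXiv:1910.01913, 2019.

[2] S. Boztaş. Oblivious distributed guessing. *IEEE ISIT*, 2012.

[3] S. Salamatian, W. Huleihel, A. Beirami, A. Cohen and M. Médard. Why botnets work: distributed brute-force attacks need no synchronization. *IEEE Trans. Inf. Forensics Secur.*, 2019.

[4] E. Arikan. An inequality on guessing and its application to sequential decoding. *IEEE Trans. Inf. Theory*, 1996.

[5] N. Merhav. Guessing individual sequences: generating randomized guesses using finite-state machines. arXiv:1906.10857, 2019.

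[6] M. Braverman, S. Garg and D. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.

[7] M. Braverman, S. Garg and O. Zamir. Tight space complexity of the coin problem. ECCC TR21-083, 2021.

[8] M. Paterson, Y. Peres, M. Thorup, P. Winkler and U. Zwick. Maximum overhang. *Amer. Math. Monthly*, 2009. arXiv:0707.0093.

[9] R. Morris. Counting large numbers of events in small registers. *Commun. ACM*, 1978.

[10] F. Kittaneh and Y. Manasrah. Improved Young and Heinz inequalities for matrices. *J. Math. Anal. Appl.*, 2010.

[11] J. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 1985.

## A Agents with Small Memory

### A.1 How Much Can a Hidden State Know About a Sum?

We adapt the argument of [8, Lemma 5.10 of the arXiv version] to conditional expectations.

**Lemma A.1.** *Consider finitely valued random variables such that $v_1$ is constant and $(\xi_t,v_{t+1})$ depends on the past only through $v_t$. Suppose $|\xi_t|\le1$ and $\mathbb E[\xi_t\mid v_t]=0$. If the numbers of values of $v_1,\dots,v_B$ sum to $n$, then*
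$$\mathbb E\Big[\mathbb E[\xi_1+\dots+\xi_B\mid v_{B+1}]^2\Big]\le(2n)^{2/3}.$$

*Proof.* Let $Y_t=\mathbb E[\sum_{i<t}\xi_i\mid v_t]$, so that $Y_{t+1}=\mathbb E[Y_t+\xi_t\mid v_{t+1}]$. Associate with a mean-zero variable $Y$ its convex potential $V(c)=\mathbb E|Y-c|$. Then $\mathbb EY^2=\int(V(c)-|c|)\,dc$, and conditional expectation can only lower the potential.

Add $\xi_t$ to $Y_t$ on one event $\{v_t=v\}$ at a time. Each such move changes the potential only inside an interval of length $2$. By convexity, the new potential is at most the old one with its graph replaced by the chord on that interval.

This chord replacement is monotone. It also maps potentials to potentials, since it moves the mass inside the interval to the endpoints. Hence the potential of $Y_{B+1}$ is at most $V_n$, where $V_0=|c|$ and each $V_j$ is a chord replacement of $V_{j-1}$.

Put $\Delta_j=V_j-V_{j-1}$. It vanishes at the endpoints of its interval, so integration by parts and Cauchy–Schwarz give $(\int\Delta_j)^2\le\frac23\int(\Delta_j')^2$. Since $V_j'$ is constant on that interval,
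$$\int(\Delta_j')^2=\int\big((V_{j-1}')^2-(V_j')^2\big).$$
Let $Y,Y'$ be independent with potential $V_n$, and put $A=\mathbb EY^2=\sum_j\int\Delta_j$. Telescoping gives
$$\sum_j\int(\Delta_j')^2=\int\big(1-(V_n')^2\big)=2\,\mathbb E|Y-Y'|\le2\sqrt{2A}.$$
By Cauchy–Schwarz, $A^2\le\frac23n\cdot2\sqrt{2A}\le2n\sqrt A$. Thus $\mathbb EY_{B+1}^2\le A\le(2n)^{2/3}$. ∎

### A.2 Proof of Lemma 4.2

Fix a small $\delta>0$ and put $\beta=\delta/\log K\le1/2$. Define $\mu(\tau)=\pi(\tau)f(\tau)^{-\beta}$, with $\mu=0$ where $\pi=0$. Then
$$\pi(L\in J,\ f\le K)\le e^\delta\mu(L\in J).\tag7$$
During the first $n$ steps, $\mu$ uses the action weights $\pi_t^{1-\beta}(\pi^*)^\beta$, which sum to at most one. Under $\mu$, the pair $v_t=(u_t,s_t)$ is therefore a Markov chain with killing.

We will bound the Fourier transform of $L$ under $\mu$. In each short block, the policy either departs from $\pi^*$ and loses mass, or stays close to $\pi^*$ and loses track of the surprisal.

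Set $B=\lceil C_1W^2\rceil$ and $\theta_0=c_1\sqrt{\beta/B}$, with constants chosen below. If $B>\delta n$, the lemma is trivial for large $C$, so assume $B\le\delta n$. Divide the first $n$ steps into blocks of length $B$ and a remainder. Call a block *narrow* if its values of $|U_t|$ sum to at most $BW/\delta$. Narrow blocks cover at least $n-B-\delta T\ge(1-3\delta)n$ steps.

**Claim.** *For a narrow block, any starting pair, and $|\theta|\le\theta_0$,*
$$\sum_v\Big|\sum_{\omega\text{ ending at }v}\mu(\omega)e^{i\theta L(\omega)}\Big|\le1-(1-\delta)\frac{\sigma^2\theta^2B}2.\tag8$$
Here $\omega$ ranges over paths through the block, and $\mu(\omega)=\pi(\omega)^{1-\beta}q(\omega)^\beta$.

*Proof of the claim.* We may assume $\theta>0$. Put $\eta=\theta\sqrt B\le c_1\sqrt\beta$ and $x=B^{-1/2}\sum\xi$, summing over the block. By (1), the difference $L(\omega)-\sqrt B\,x$ depends only on the end pair. Choosing a phase for each end pair, we can write the left side of (8) as
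$$\sum_\omega\mu(\omega)\cos\big(\eta(x-y)\big),\tag9$$
where $y$ is a function of the end pair and $|\eta y|\le\boldsymbol\pi$.

If $\sum\mu(\omega)\le1-\sigma^2\eta^2/2$, the claim follows. Otherwise, use the refined Young inequality [10]:
$$a^{1-\beta}b^\beta\le(1-2\beta)a+2\beta\sqrt{ab}=(1-\beta)a+\beta b-\beta(\sqrt a-\sqrt b)^2.$$
Summing over paths gives $\beta\sum(\sqrt{\pi(\omega)}-\sqrt{q(\omega)})^2\le\sigma^2\eta^2/2$. Hence the total variation distance between $\pi$ and $q$ on the block is at most $\sigma c_1$.

Let $\bar y$ be $y$ clipped to $[-R,R]$, where $c_1R\le1$. When $|x|\le R$, we have
$$\eta|x-\bar y|\le2<\boldsymbol\pi-1,\qquad \eta|x-\bar y|\le\eta|x-y|\le\boldsymbol\pi+1.$$
It follows that
$$1-\cos\big(\eta(x-y)\big)\ge1-\cos\big(\eta(x-\bar y)\big)\ge\Big(1-\frac{c_1^2R^2}3\Big)\frac{\eta^2(x-\bar y)^2}2.\tag{10}$$
Since $\mu\ge\min(\pi,q)$,
$$\sum_{|x|\le R}\mu(\omega)(x-\bar y)^2\ge\mathbb E_q(x-\bar y)^2-4\,\mathbb E_q\big[x^2\mathbf 1\{|x|>R\}\big]-4R^2\sigma c_1.\tag{11}$$

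Now run the hidden-state updates on paths drawn from $q$, and apply Lemma A.1 after rescaling $\xi$. Because $\bar y$ depends only on the end pair,
$$\mathbb E_q(x-\bar y)^2\ge\mathbb E_qx^2-\frac{\|\xi\|_\infty^2}B\Big(\frac{2|\mathcal S|BW}\delta\Big)^{2/3}\ge\mathbb E_qx^2-C\,C_1^{-1/3}.$$
Also $\mathbb E_qx^2\to\sigma^2$ as $B\to\infty$, from every starting state, and $x$ is uniformly sub-Gaussian.

Choose $R$ and $C_1$ large, and then $c_1$ small. By (10) and (11),
$$\sum_\omega\mu(\omega)\big(1-\cos(\eta(x-y))\big)\ge(1-\delta)\sigma^2\eta^2/2.$$
Together with (9) and $\sum\mu(\omega)\le1$, this proves the claim.

The transform $\hat\mu(\theta)=\sum_\tau\mu(\tau)e^{i\theta L(\tau)}$ is a row sum of a product of matrices indexed by pairs $(u,s)$. Inequality (8) bounds the maximum absolute row sum of each narrow block's matrix. Every other factor has norm at most one. Therefore
$$|\hat\mu(\theta)|\le e^{-(1-4\delta)\sigma^2\theta^2n/2}\qquad(|\theta|\le\theta_0).$$

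Selberg's majorant [11] is a continuous integrable function $\Psi\ge\mathbf 1_J$ whose Fourier transform is supported in $[-\theta_0,\theta_0]$ and whose integral is $|J|+2\boldsymbol\pi/\theta_0$. Since $|\hat\Psi|\le\int\Psi$, Fourier inversion gives
$$\mu(L\in J)\le\frac{|J|+2\boldsymbol\pi/\theta_0}{2\boldsymbol\pi}\int_{-\theta_0}^{\theta_0}|\hat\mu(\theta)|\,d\theta\le\frac{D_n\big(|J|+CW\sqrt{\log K}\big)}{\sqrt{1-4\delta}}.$$
Combining this with (7) and taking $\delta$ small proves the lemma. ∎

### A.3 Proof of Corollary 4.5

By (3), we may assume $N\le T$. By (4) and (5), it suffices to show $N_{\rm eff}\le CN(\log T)^{3/2}$.

Let $V_{m,t}$ be the set of pairs $(u,s)$ that $\pi_m$ reaches at step $t$ with probability at least $T^{-5}$. The policy ever leaves these sets with probability at most $N|\mathcal S|T^{-4}\le T^{-2}$. Sending those histories to one extra hidden state shows that
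$$W_m\le1+\frac1T\sum_{t=1}^T|V_{m,t}|.\tag{12}$$

Fix $(t,u,s)$, and let $\mathcal M=\{m:(u,s)\in V_{m,t}\}$. We claim that
$$\sum_{m\in\mathcal M}\nu_m^*\le2.\tag{13}$$
From $(t,u,s)$, some next meta-state $m^\circ$ has probability at least $1/N$. So the transition matrix $Q$ of the meta-state chain satisfies $Q(m,m^\circ)\ge T^{-6}$ for every $m\in\mathcal M$.

For $m\in\mathcal M\setminus\{m^\circ\}$, let $\Gamma(m')$ be the expected number of visits to $m$ before reaching $m^\circ$, starting from $m'$. Then $0\le\Gamma\le T^6$, and
$$\Gamma-Q\Gamma=\mathbf 1_m-\kappa_m\mathbf 1_{m^\circ},\qquad\kappa_m=(Q\Gamma)(m^\circ)\ge0.$$
If $\nu_1$ is the initial distribution, then $\nu_\lambda=\lambda\nu_1+(1-\lambda)\nu_\lambda Q$. Applying this identity to $\Gamma$ gives
$$|\nu_\lambda(m)-\kappa_m\nu_\lambda(m^\circ)|\le\lambda T^6.$$
The same holds for $m^\circ$ with $\kappa_{m^\circ}=1$. Using this estimate once in each direction,
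$$\sum_{m\in\mathcal M}\nu_m^*\le\nu^*_{m^\circ}\sum_{m\in\mathcal M}\kappa_m+T^7e^{-hT/2}\le1+2T^7e^{-hT/2},$$
which proves (13).

Combining (12) and (13) gives $\sum_mW_m\nu_m^*\le N+2N|\mathcal S|$. Finally, $\psi(x)\le(1+\log T)^{3/2}(x+1/T)$ and $\sum_mW_m/T\le N^2/T\le N$. The bound on $N_{\rm eff}$ follows. ∎

## B Proof of Theorem 5.3

Theorem 4.1 gives the upper bound. Put $g=MW/\sqrt T$. If $g<1$, the policy $\pi^*$ suffices, so assume $g\ge1$.

A trajectory with $k$ ones has probability $q_k=(1-\alpha)^Te^{-dk}$, where $d=\log\frac{1-\alpha}\alpha>0$. Let $x(k)=(k-\alpha T)/\sqrt T$.

*Windows.* Cut the real line into $M$ cells of equal length under $\arctan$. Through $x(k)$, they partition $\{0,\dots,T\}$ into consecutive windows $E_1,E_2,\dots$, after empty ones are dropped.

On $[x-1,x+1]$, the derivative of $\arctan$ is at least $1/(3(1+x^2))$. So the length $\ell$ of the cell containing $x$ satisfies $\min(1,\ell)\le C(1+x^2)/M$. Since $|E_i|\le1+\ell\sqrt T$ and $M,W\le\sqrt T$,
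$$\min\{1,|E_i|/W\}\le C\big(1+x(k)^2\big)/g\qquad(k\in E_i).\tag{14}$$

*Policies.* Let
$$\pi_i(\tau)\propto q(\tau)\big(1+\operatorname{dist}(k,E_i+W\mathbb Z)\big)^{-2}.$$
The weight depends only on $k\bmod W$, so $\pi_i$ has width at most $W$.

The binomial distribution is unimodal, so each residue class has probability at most $1/W+\max_j q(k=j)\le C/W$. The normalizer of $\pi_i$ is therefore at most $C\min\{1,|E_i|/W\}$.

Fix a trajectory with $k$ ones, and write $x=x(k)$ and $r_i=\operatorname{dist}(k,E_i)$. Applying (14) at the point of $E_i$ nearest $k$ gives
$$q(\tau)/\pi_i(\tau)\le C(1+x^2)(1+r_i)^4/g.$$

*Timing.* Use the ladder with $\lambda_i=g\,q_{\max E_i}$, which is below $1$ for large $T$. Let $k\in E_j$. For $i<j$, we have $q_k/\lambda_i=e^{-dr_i}/g$. For $i>j$, we have $\lambda_{i-1}/q_k=ge^{-d(r_i-1)}$ and $r_{i-1}\le r_i$.

On each side of $j$, the $r_i$ are distinct positive integers. Hence (6) gives
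$$q(\tau)H(\tau)\le\frac{C(1+x^2)^2}g\Big(1+\sum_{r\ge1}(1+r)^8e^{-d(r-1)}\Big)\le\frac{C(1+x^2)^2}g.$$
The fourth moment of $x$ under $q$ is bounded, so $\mathcal R\le C/g$. ∎
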